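# THE SMALLEST CONFIDENCE REGIONS WITH EXPONENTIALLY SMALL ERROR PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence regions that miss the parameter with probability at most $e^{-n\alpha}$, and we determine how small their expected volume can be, up to $o(n^{-1})$. The model is a smooth $d$-dimensional family, not necessarily exponential. Besides integrability conditions, we assume nonlattice log-likelihood ratios, nonsingular Kullback–Leibler spheres, and a likelihood that vanishes at the boundary. Likelihood ratio regions have expected volume $V+\frac{d-2}{2}An^{-1}\ln n+O(n^{-1})$, and the first two terms cannot be improved outside a null set of parameters. The attainable coefficients of $n^{-1}$ are characterized, almost everywhere, by an entropy inequality. Under a Doeblin condition, likelihood ratio regions are admissible at this order if and only if a Markov chain that moves along Kullback–Leibler spheres is recurrent. For regular location families with Lebesgue volume, this happens if and only if $d\le2$.

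*Key words and phrases:* Confidence regions, large deviations, likelihood ratio, Kullback–Leibler information, admissibility, recurrence.

## 1. Introduction

We ask how small a confidence region can be when its error probability must vanish exponentially fast. Let $X_1,X_2,\dots$ be i.i.d. with a density in $\{f(\cdot,\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$. Write $L_n$ for the likelihood and $\hat\theta_n$ for a maximum likelihood estimator (mle), and let
$$\Lambda_n(\theta)=\ln\frac{L_n(\hat\theta_n)}{L_n(\theta)},\qquad K(t,\theta)=E_t\Big[\ln\frac{f(X,t)}{f(X,\theta)}\Big].$$

Arcones (2006) obtained a large deviation principle for the mle, with a rate function $I_\theta(t)\le K(t,\theta)$, and proposed the regions $\{\theta:I_\theta(\hat\theta_n)<\alpha\}$. In a full exponential family these are the likelihood ratio regions $\{\theta:\Lambda_n(\theta)<n\alpha\}$. He proved a minimality property among regions built from the mle. He also suggested that, when the mle is sufficient, no region with the same error exponent is smaller. At a fixed confidence level, the expansions of Brown et al. (2003) likewise favor likelihood ratio intervals.

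We measure a region $C_n$ by its expected volume $E_t[\mu(C_n)]$, where $\mu$ is a given measure on $\Theta$. The first order answer is classical. By Stein's lemma, an error exponent $\alpha$ forces a limiting volume of at least
$$V(t)=\mu\{\theta:K(t,\theta)\le\alpha\},$$
and the likelihood ratio statistic is optimal at this order (Bahadur, 1967). Many other regions have the same limit. To decide among them, we impose the exact constraint
$$\mathbb P_\theta\{\theta\notin C_n\}\le e^{-n\alpha}\quad\text{for each }\theta\in\Theta.\tag{1.1}$$

Under conditions (A.1)–(A.4) below, we prove three things.

First, the likelihood ratio regions calibrated to (1.1) are optimal through the term of order $n^{-1}\ln n$, at almost every parameter.

Second, we find all the terms of order $n^{-1}$ that regions satisfying (1.1) can attain almost everywhere. The competing regions are arbitrary. They need not be equivariant, smooth, or functions of the mle.

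Third, we determine when the term of order $n^{-1}$ can be lowered somewhere without being raised elsewhere. Consider the Markov chain that moves from $t$ to a point $\theta$ with $K(t,\theta)=\alpha$, and then to a point $t'$ with $K(t',\theta)=\alpha$. The first move is weighted by $\mu$ and the second by Jeffreys' measure. If this chain is not recurrent, the likelihood ratio regions can be improved. If it is recurrent and satisfies a Doeblin condition, they cannot. Thus sufficiency of the mle does not decide the question at this order. For ordinary length, likelihood ratio intervals are admissible for a Cauchy location and for a gamma shape parameter, and inadmissible for an exponential mean.

The closest earlier work is as follows.

- Exact tail asymptotics of $\Lambda_n$ in exponential models go back to Woodroofe (1978); see also Borovkov and Mogulskii (1992). Kallenberg (1981) studied the logarithmic Bahadur deficiency of likelihood ratio tests. Akahira (2010) gave second order large deviation bounds for point estimators.
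- For fixed $n$, Pratt (1961) reduced the minimization of an average volume to the Neyman–Pearson lemma. Schafer and Stark (2009) computed minimax regions, and Malloy et al. (2020) found regions of minimal average volume for the multinomial.
- For a normal mean at a fixed level, the usual sphere is admissible exactly when $d\le2$ (Brown, 1966; Joshi, 1967, 1969). Casella and Hwang (2012) survey this subject.
- In point estimation, the link between admissibility and recurrence is due to Brown (1971), with a Markov chain version due to Eaton (1992). Admissibility of a higher order term was studied by Ghosh and Sinha (1981).

Theorem 4.1 is modeled on Brown's theorem. We know of no earlier version of it, or of Theorem 3.2, for confidence regions in general parametric families. We do not treat lattice families, such as the binomial and the Poisson, or nuisance parameters.

Section 2 gives the conditions and the tail asymptotics. Section 3 describes the attainable volumes, and Section 4 treats admissibility. All proofs are in Section 5. The letters $c$ and $C$ denote positive constants that may change from line to line.

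## 2. Large deviations of the likelihood ratio statistic

Fix $\alpha>0$. Let $\ell(x,t)=\ln f(x,t)$ and $\ell_n=\ln L_n$. Let $\rho(t,\theta)=E_t[(f(X,\theta)/f(X,t))^{1/2}]$ be the Hellinger affinity, and let
$$\Sigma=\{(t,\theta)\in\Theta\times\Theta:K(t,\theta)=\alpha\}.$$
For compact $T\subset\Theta$, let $H_T(x)$ be the oscillation of $\ell(x,\cdot)$ on $T$ plus the maximum on $T$ of the norms of its derivatives of orders one to three. The following conditions are assumed throughout.

**(A.1)** $\Theta$ is open and connected, $f>0$, and distinct parameters give distinct laws. The function $\ell(x,\cdot)$ is $C^3$, and the Fisher information $v(t)$ is positive definite. For each compact $T$ and each $p$, $\sup_{t\in T}E_t[H_T(X)^p]<\infty$.

**(A.2)** For each large $n$, almost surely $L_n(t)\to0$ as $t$ leaves the compact subsets of $\Theta$, and $\sup_{\theta\in\Theta}E_\theta[e^{s\Lambda_n(\theta)}]<\infty$ for some $s=s(n)>0$.

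**(A.3)** At each $(t,\theta)\in\Sigma$, both $\nabla_tK$ and $\nabla_\theta K$ are nonzero, and $\ell(X,t)-\ell(X,\theta)$ is not concentrated on an arithmetic progression.

**(A.4)** $\mu$ has a positive $C^1$ density $m$. For some $q$, $\int\rho(t,\theta)^q\mu(d\theta)$ is locally bounded in $t$.

By Lemma 5.1, if one coordinate of a point of $\Sigma$ stays in a compact set, then so does the other. Let $J(t)=\det(v(t)/2\pi)^{1/2}$. Let $\mathcal H$ be the $(d-1)$-dimensional surface measure, which is counting measure if $d=1$. On the spheres $\{\theta:K(t,\theta)=\alpha\}$ and $\{t:K(t,\theta)=\alpha\}$ define, respectively,
$$\sigma_t(d\theta)=\frac{m(\theta)\,\mathcal H(d\theta)}{|\nabla_\theta K(t,\theta)|},\qquad \tau_\theta(dt)=\frac{J(t)\,\mathcal H(dt)}{|\nabla_tK(t,\theta)|}.$$
These measures are weakly continuous in their indices. Their total masses $A(t)$ and $B(\theta)$ are finite and positive. They are the two disintegrations of a single measure on $\Sigma$:
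$$M(dt,d\theta):=J(t)\,dt\,\sigma_t(d\theta)=\mu(d\theta)\,\tau_\theta(dt).\tag{2.1}$$
Indeed, by the coarea formula, both are the vague limit of $\epsilon^{-1}1\{\alpha<K<\alpha+\epsilon\}J(t)\,dt\,\mu(d\theta)$.

**THEOREM 2.1.** *Let $r$ be bounded and continuous on $\Theta\times\Theta$, and let $a_n=n\alpha+O(\ln n)$. Then, uniformly for $\theta$ in compact sets,*
$$\mathbb P_\theta\{\Lambda_n(\theta)>a_n+r(\hat\theta_n,\theta)\}\sim n^{(d-2)/2}e^{-a_n}\int e^{-r(t,\theta)}\tau_\theta(dt).$$

This is a result of Woodroofe's type, which we prove in the form that we need. In particular, $\{\Lambda_n\le n\alpha\}$ has error probability asymptotic to $B(\theta)n^{(d-2)/2}e^{-n\alpha}$, so its threshold has to be adjusted to match (1.1).

## 3. The size of confidence regions

A *procedure* is a sequence of regions $C_n$ satisfying (1.1) for all large $n$. The regions are jointly measurable in the sample and the parameter, and they may be randomized.

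Let $r$ be bounded and continuous. Let $c_n^r(\theta)$ be the smallest number $x$ with $\mathbb P_\theta\{\Lambda_n(\theta)-r(\hat\theta_n,\theta)>x\}\le e^{-n\alpha}$. Then
$$C_n^r=\{\theta:\Lambda_n(\theta)-r(\hat\theta_n,\theta)\le c_n^r(\theta)\}$$
is a procedure, and $C_n^0$ is the likelihood ratio procedure. From now on, except in the proof of Theorem 2.1, we take $a_n=n\alpha+\frac{d-2}2\ln n$. Applying Theorem 2.1 to $r$ plus a constant gives, locally uniformly,
$$c_n^r(\theta)=a_n+\ln\int e^{-r(t,\theta)}\tau_\theta(dt)+o(1).\tag{3.1}$$
We normalize $r$ by setting
$$r^*(t,\theta)=r(t,\theta)+\ln\Big(B(\theta)^{-1}\int e^{-r(s,\theta)}\tau_\theta(ds)\Big).$$

**THEOREM 3.1.** *Uniformly for $t$ in compact sets,*
$$E_t[\mu(C_n^0)]=V(t)+\frac{d-2}{2}A(t)\frac{\ln n}{n}+O(n^{-1}),\tag{3.2}$$
$$n\big(E_t[\mu(C_n^r)]-E_t[\mu(C_n^0)]\big)\to b^r(t):=\int r^*(t,\theta)\,\sigma_t(d\theta).\tag{3.3}$$

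The *excess* of a procedure $C_n$ is
$$\Delta(t)=\limsup_{n\to\infty}\Delta_n(t),\qquad \Delta_n(t)=n\big(E_t[\mu(C_n)]-E_t[\mu(C_n^0)]\big).$$
Let $\mathcal U$ be the set of bounded Borel functions $u\ge0$ with compact support in $\Theta$. For such $u$, put
$$\bar u(\theta)=B(\theta)^{-1}\int u\,d\tau_\theta,\qquad \mathcal E(u)=\int u(t)\ln\frac{u(t)}{\bar u(\theta)}\,M(dt,d\theta)\in[0,\infty).$$

**THEOREM 3.2.** *(i) The excess $\Delta$ of any procedure has a locally integrable negative part, and*
$$\int u(t)\Delta(t)J(t)\,dt\ge-\mathcal E(u)\quad\text{for each }u\in\mathcal U.\tag{3.4}$$

*(ii) Conversely, suppose that $b$ is locally integrable and that $\int ubJ\,dt\ge-\mathcal E(u)$ for each $u\in\mathcal U$. Then some procedure has $\Delta\le b$ almost everywhere.*

By (i), $\Delta>-\infty$ almost everywhere. So neither explicit term in (3.2) can be lowered on a set of positive measure. This is an analogue of the bound of Rissanen (1984) in universal coding.

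We will use the following consequence of the local uniformity in (3.3). Given bounded continuous functions $r_k$, the regions $C_n^{r_{k(n)}}$, with $k(n)\to\infty$ slowly enough, have
$$\Delta(t)=\limsup_{k\to\infty}b^{r_k}(t)\quad\text{for each }t.\tag{3.5}$$

This shows that null sets cannot be avoided when $d\ge2$. Take continuous functions $1\le u_k\le k$ with $u_k(t_0)=k$, equal to one outside balls that shrink to $t_0$ so fast that $\bar u_k\le1+k^{-1}$. With $r_k(t,\theta)=-\ln u_k(t)$, the excess is $-\infty$ at $t_0$ and zero elsewhere.

## 4. Admissibility

We call $C_n^r$ *admissible* if each procedure with $\Delta\le b^r$ almost everywhere has $\Delta=b^r$ almost everywhere.

We call $r$ *Bayes* if there is a positive, locally bounded Borel function $\pi$ such that $r(t,\theta)+\ln\pi(t)$ agrees $M$-almost everywhere with a function of $\theta$. The region then weights the maximized likelihood by $\pi(\hat\theta_n)$, which corresponds to the prior $\pi(t)J(t)\,dt$. The likelihood ratio procedure is the case $\pi=1$.

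Let $\tau^r_\theta(dt)=B(\theta)^{-1}e^{-r^*(t,\theta)}\tau_\theta(dt)$, and define the Markov kernel
$$\Pi_r(t,\cdot)=A(t)^{-1}\int\tau_\theta^r(\cdot)\,\sigma_t(d\theta).$$
The chain is *recurrent* if, for each Borel set $F$, it returns to $F$ with probability one from almost every starting point in $F$. Two further conditions will be used where stated.

**(D.1)** There are $l\ge0$, $c>0$ and a Markov kernel $\Gamma$ such that $\tau^0_\theta\Pi_0^l\ge c\,\Gamma(t,\cdot)$ for each $(t,\theta)\in\Sigma$.

**(D.2)** For each compact $T$ there are $l\ge1$ and $c>0$ such that $\Pi_0^l(t,dt')\ge c\,1_T(t')\,dt'$ for each $t\in T$.

The first is a Doeblin condition for starting points on a common sphere. The second is a form of irreducibility.

**THEOREM 4.1.** *Let $r$ be bounded and continuous.*

*(i) If $r$ is Bayes and $\Pi_r$ is not recurrent, then $C_n^r$ is inadmissible. In fact, some procedure has $\Delta\le b^r$ everywhere, with strict inequality on a set of positive measure.*

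*(ii) If $r$ is Bayes, $\Pi_r$ is recurrent and (D.1) holds, then $C_n^r$ is admissible.*

*(iii) If $C_n^r$ is admissible and (D.2) holds, then $r$ is Bayes.*

*(iv) Suppose that $r$ is Bayes. Let $\kappa\ge0$ be a locally bounded Borel function with relatively compact sublevel sets, such that $|\kappa(t)-\kappa(\theta)|$ is bounded on $\Sigma$. If $\int_{\{\kappa(t)\le R\}}\pi(t)\,dM=O(R^2)$ as $R\to\infty$, then $C_n^r$ is admissible.*

Hence, under (D.1), the likelihood ratio procedure is admissible if and only if $\Pi_0$ is recurrent. Under (D.1) and (D.2), $C_n^r$ is admissible if and only if $r$ is Bayes and $\Pi_r$ is recurrent. We do not know whether (D.1) can be omitted from (ii).

**COROLLARY 4.1.** *Let $f(x-\theta)$, with $x,\theta\in\mathbb R^d$, be a location family satisfying (A.1), and let $\mu$ be Lebesgue measure. Suppose that:*

*(i) $f$ vanishes at infinity, and $\int f^{1-s}\,dx<\infty$ for some $0<s<1/2$.*

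*(ii) $\alpha$ is a regular value of $K(\cdot,0)$.*

*Then (A.2)–(A.4) and (D.1) hold, and so does (D.2) if $d\ge2$. The likelihood ratio procedure is admissible if $d\le2$. If $d\ge3$, some procedure has $\Delta(t)<0$ for every $t$.*

Condition (ii) holds for each $\alpha$ if $f$ is log-concave, since $K(\cdot,0)$ is then convex. It also holds for the Cauchy family on the line, where $K(t,0)=\ln(1+t^2/4)$.

In the examples, $\mu$ is Lebesgue measure. A function $r$ that is bounded on $\Sigma$ is understood to be truncated at a high level.

*Example 1.* Consider $N(\theta,I_d)$ with $d\ge3$. Let $\pi(t)=(1+|t|^2)^{-(d-2)/2}$ and $r(t,\theta)=\ln\pi(\theta)-\ln\pi(t)$. The kernel $\Pi_0$ takes two successive averages over spheres of radius $\sqrt{2\alpha}$, and $\pi$ is strictly superharmonic. By Jensen's inequality,
$$b^r\le A\ln(\Pi_0\pi/\pi)<0.$$
Theorem 4.1(iv) applies with $\kappa(t)=|t|$. So $C_n^r$ is admissible and has negative excess at every parameter. The use of superharmonic priors is due to Stein (1981).

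*Example 2.* Consider the exponential distribution with mean $\theta$, for which (A.1)–(A.4) are easily checked. Let $x_1<1<x_2$ solve $x-1-\ln x=\alpha$. The measure $\tau_\theta^0$ gives mass $p_i\propto|x_i-1|^{-1}$ to $\theta x_i$. The measure $\sigma_t/A(t)$ gives mass $q_i\propto p_i/x_i$ to $t/x_i$. For $r(t,\theta)=\ln(t/\theta)$ we get
$$b^r(t)=-t\Big(\frac1{x_1(1-x_1)}+\frac1{x_2(x_2-1)}\Big)\sum_{i=1}^2q_i\ln\frac{q_i}{p_i}<0.$$
For large $n$, $C_n^r$ is the shortest interval based on the pivot $\bar X_n/\theta$. Thus the formula gives the leading difference between the two types of interval compared in Example 7 of Arcones (2006), when both are calibrated to (1.1). If length is measured on the logarithmic scale, the likelihood ratio procedure is admissible, by Corollary 4.1.

*Example 3.* Consider the gamma distribution with shape $\theta>0$ and scale one. Conditions (A.1) and (A.3) are clear. Chernoff's bound gives $\mathbb P_\theta\{\Lambda_n(\theta)>x\}\le2e^{-x}$, so (A.2) holds. Condition (A.4) holds because $\rho(t,\theta)$ decays exponentially as $\theta\to\infty$. Here
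$$K(t,\theta)=\int_t^\theta(\theta-s)v(s)\,ds,\qquad \max(s^{-1},s^{-2})\le v(s)\le s^{-1}+s^{-2}.$$
The lower bounds show that $|\sqrt t-\sqrt\theta|$ and $|\ln(t/\theta)|$ are bounded on $\Sigma$. It follows that $v(t)(t-\theta)^2$ is bounded away from zero on $\Sigma$, so $B$ is bounded. Theorem 4.1(iv) applies with $\kappa(t)=\sqrt t+\ln^+(1/t)$, and the likelihood ratio procedure is admissible.

## 5. Proofs

By Scheffé's lemma, $t\mapsto\mathbb P_t$ is continuous in total variation for each fixed sample size. Together with the moment bounds in (A.1), this justifies differentiation under the integral sign. Thus $K$ is $C^1$, its derivatives in $\theta$ up to order three are jointly continuous, and the usual identities for the score and for $v$ hold.

**LEMMA 5.1.** *(i) Given a compact set $T_0$ and $a>0$, there is a compact set $T_1$ such that, for all $\theta\in T_0$, all $t\notin T_1$ and all large $n$,*
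$$\mathbb P_\theta\{\hat\theta_n\notin T_1\}\le e^{-an},\qquad\rho(t,\theta)\le e^{-a},\qquad\min(K(t,\theta),K(\theta,t))\ge2a.$$

*(ii) For bounded continuous $r$, $\sup_\theta c_n^r(\theta)\le Cn$ for all large $n$.*

PROOF. Choose $n_0$ and $s$ such that (A.2) holds with this $s$ for all sample sizes $n_0\le k<2n_0$. Let
$$Q_k=\sup_{t\notin T_1}(L_k(t)/L_k(\theta))^{s/2}.$$
These variables are bounded in $L^2(\mathbb P_\theta)$. As $T_1\uparrow\Theta$, they tend to zero in probability uniformly for $\theta\in T_0$, because $\min_{T_0}L_k>0$ and the laws indexed by $T_0$ form a compact set in total variation. So, given $\epsilon>0$, we can arrange that $E_\theta[Q_k]\le\epsilon$ on $T_0$.

Divide the sample into $\lfloor n/n_0\rfloor$ blocks with sizes in $[n_0,2n_0)$. If $\hat\theta_n\notin T_1$, the product of the $Q_k$ over the blocks is at least one. Markov's inequality gives the first bound.

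The same uniform integrability argument applies to $(L_k(t)/L_k(\theta))^{1/2}$, whose mean is $\rho(t,\theta)^k$. This gives the second bound, and the third follows from $K\ge-2\ln\rho$.

Finally, $\Lambda_n(\theta)$ is at most the sum of the corresponding statistics of the blocks. So $\sup_\theta E_\theta[e^{s\Lambda_n(\theta)}]\le C^n$, which gives (ii). □

For a compact set $D$ with nonempty interior, let $R_n=L_n(\hat\theta_n)/\int_DL_n(t)\,dt$. By Fubini's theorem, each statistic $\varphi\ge0$ satisfies
$$E_\theta[\varphi]=\int_DE_t\big[R_ne^{-\Lambda_n(\theta)}\varphi\big]\,dt.\tag{5.1}$$
Such changes to a mixture measure are familiar from sequential analysis (Lai and Siegmund, 1977). Under $\mathbb P_t$, put
$$Z_n=(nv(t))^{-1/2}\nabla\ell_n(t),\qquad \zeta_n(\theta)=n^{-1}(\ell_n(t)-\ell_n(\theta))-K(t,\theta).$$

**LEMMA 5.2.** *There are events $\Omega_n(t)$, $t\in D$, with $\sup_{t\in D}\mathbb P_t(\Omega_n(t)^c)=O(n^{-p})$ for each $p$, on which, uniformly,*
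$$\hat\theta_n-t\to0,\qquad\Lambda_n(t)-|Z_n|^2/2\to0,\qquad\|n^{-1}\Lambda_n-K(t,\cdot)\|_{C^1(D)}\to0.$$
*On these events $R_n\sim n^{d/2}J(t)$, uniformly for $t$ in compact subsets of the interior of $D$.*

PROOF. Let $T_1$ be given by Lemma 5.1 with $T_0=D$ and $a=1$. Let $D'$ be a compact neighborhood of $D\cup T_1$, and let $D''$ be a compact neighborhood of $D'$. Define $\Omega_n(t)$ by
$$\hat\theta_n\in T_1,\qquad \sum_{j=1}^nH_{D''}(X_j)\le Cn,\qquad\|\zeta_n\|_{C^2(D')}\le n^{-2/5}.$$
The probability bound follows from Rosenthal's inequality, applied to the sum and to $\zeta_n$ and its derivatives on a grid of mesh $n^{-1}$. The bound on the sum controls the increments between grid points.

Outside any fixed neighborhood of $t$, $K(t,\cdot)$ is bounded away from zero on $D'$. So $\hat\theta_n-t\to0$ on $\Omega_n(t)$. Near $t$, the matrix $-n^{-1}\nabla^2\ell_n$ is close to $v(t)$, which gives $|\hat\theta_n-t|=O(n^{-2/5})$. Taylor's formula then gives
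$$\Lambda_n(t)=|Z_n|^2/2+O(n^{-1/5})=O(n^{1/5}).$$
The third limit follows from $n^{-1}\Lambda_n=K(t,\cdot)+\zeta_n+n^{-1}\Lambda_n(t)$. The last statement is Laplace's approximation of $\int_De^{-\Lambda_n}$. □

**LEMMA 5.3.** *Let $z$ be $C^1$ near a compact set $D$. Suppose that $D\cap\{z=\alpha\}$ lies in the interior of $D$ and that $\nabla z\ne0$ there.*

*(i) Let $z_n\to z$ in $C^1(D)$ and $k_n\to\infty$. The image of $k_n1_D(\theta)\,d\theta$ under $\theta\mapsto(\theta,y)$, where $y=k_n(z_n(\theta)-\alpha)$, converges vaguely to $|\nabla z|^{-1}\mathcal H|_{\{z=\alpha\}}\otimes dy$. For some $\eta>0$ and all large $n$, its $y$-marginal has density at most $C$ on $|y|\le\eta k_n$.*

*(ii) If $z$ is $C^2$, then, as $\|\zeta\|_{C^1(D)}\to0$,*
$$\mu(D\cap\{z+\zeta\le\alpha\})=\mu(D\cap\{z\le\alpha\})-\int_{D\cap\{z=\alpha\}}\frac{\zeta m}{|\nabla z|}\,d\mathcal H+O(\|\zeta\|_{C^1(D)}^2).$$
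*The constant is locally uniform in $z\in C^2$.*

PROOF. By a partition of unity, we may work in a small box on which, say, $\partial_1z\neq0$. For large $n$, the maps $\theta\mapsto(z_n(\theta),\theta_2,\dots,\theta_d)$ are diffeomorphisms whose inverses and Jacobians converge locally uniformly. This change of variables proves (i).

For (ii), use the coordinates $(z,\theta_2,\dots,\theta_d)$, in which the localized measure $\mu$ has a Lipschitz density. The perturbed boundary is the graph $z=\alpha-\zeta+O(\|\zeta\|^2_{C^1})$, with $\zeta$ evaluated on $\{z=\alpha\}$. Integration in $z$ gives the claim. □

**PROOF OF THEOREM 2.1.** It suffices to consider a sequence $\theta_n\to\theta$. By Lemma 5.1, choose a compact set $T_1$ such that $\mathbb P_{\theta_n}\{\hat\theta_n\notin T_1\}\le e^{-2n\alpha}$ for large $n$. Enlarge it so that all the sets $\{K(\cdot,\theta_n)\le2\alpha\}$ lie in one compact subset of its interior. Let $D$ be a compact neighborhood of $T_1$.

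By (5.1), the probability in the theorem, divided by $n^{(d-2)/2}e^{-a_n}$, equals
$$n^{1-d/2}\int_DE_t\big[R_ne^{-(\Lambda_n(\theta_n)-a_n)};\ \Lambda_n(\theta_n)-a_n>r(\hat\theta_n,\theta_n),\ \hat\theta_n\in T_1\big]dt+o(1).\tag{5.2}$$
If $\hat\theta_n\in T_1$, integration over a small ball around $\hat\theta_n$ shows that $R_n\le C(1+\sum_jH_D(X_j))^d$. By the Cauchy–Schwarz inequality, the events $\Omega_n(t)^c$ therefore contribute $o(1)$.

Fix a small $\eta>0$. The points $t$ with $|K(t,\theta_n)-\alpha|>\eta$ also contribute $o(1)$, since for them $|\Lambda_n(\theta_n)-a_n|\ge n\eta/2$ on $\Omega_n(t)$.

For the remaining $t$, put
$$S_n=\ell_n(t)-\ell_n(\theta_n),\qquad Y_n=S_n+|Z_n|^2/2-a_n,\qquad y=\sqrt n\,(K(t,\theta_n)-\alpha).$$
On $\Omega_n(t)$ we have $\Lambda_n(\theta_n)-a_n=Y_n+o(1)$. By Lemma 5.2, it is enough to show that, for each continuous function $x(\cdot)$,
$$n\int_{|y|\le\eta\sqrt n}J(t)\,E_t[e^{-Y_n};Y_n>x(t)]\,dt\to\int e^{-x(t)}\tau_\theta(dt).\tag{5.3}$$
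Indeed, we can then bound (5.2) above and below by taking $x(t)=r(t,\theta)\mp\epsilon$, and let $\epsilon\to0$.

We first dominate the integrand. Let $U_n=n^{-1/2}(S_n-nK(t,\theta_n))$ and $W_n=(U_n,Z_n)$. For each interval $I$ of length two,
$$E_t[(1+|W_n|)^8;S_n\in I]\le Cn^{-1/2}.\tag{5.4}$$
To see this, write $W_n=W'+W''$ according to the two halves of the sample, and bound the weight by $C(1+|W'|^8+|W''|^8)$. Conditionally on either half, $\{S_n\in I\}$ has probability at most $Cn^{-1/2}$, by the Berry–Esseen theorem.

Consider the event $\{i\le Y_n<i+1,\ j\le|Z_n|^2/2<j+1\}$. On it, $S_n$ lies in an interval of length two, and $|y|\le C(1+|i|)(1+|W_n|)^2$. By (5.4), its probability is at most
$$Cn^{-1/2}(1+i^2)(1+j)^{-2}(1+y^2)^{-1}.\tag{5.5}$$
Summing over $i\ge-C$ and $j\ge0$ gives
$$\sqrt n\,E_t[e^{-Y_n};Y_n>x(t)]\le C(1+y^2)^{-1}.\tag{5.6}$$

Next, let $t_n\to t$ in such a way that the corresponding values $y_n$ tend to a finite $y$. Then $(t,\theta)\in\Sigma$. Under $\mathbb P_{t_n}$, $W_n$ converges in law to a centered normal vector $(U,Z)$, and $U$ has a density $g_t$. We use the Fourier proof of the local limit theorem (Stone, 1965; Breiman, 1968).

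Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. For $\lambda\in\mathbb R^d$,
$$\sqrt n\,E_{t_n}[\psi(S_n-a_n)e^{i\lambda'Z_n}]=\frac1{2\pi}\int\hat\psi(\omega/\sqrt n)\,e^{i\omega\tilde y_n}E_{t_n}[e^{i\omega U_n+i\lambda'Z_n}]\,d\omega,$$
where $\tilde y_n=y_n-n^{-1/2}(a_n-n\alpha)\to y$.

For $|\omega|\le\delta\sqrt n$, with $\delta$ small, a third order expansion bounds the last expectation in modulus by $C_\lambda e^{-c\omega^2}$. For $\delta\sqrt n\le|\omega|\le C\sqrt n$, it is at most $e^{-cn}$ for large $n$, by the nonlattice condition and continuity in the parameters. By dominated convergence, the limit is
$$\hat\psi(0)\,g_t(y)\,E[e^{i\lambda'Z}\mid U=-y].$$

Apply this to the functions $\psi(w)e^{i\xi w}$, $\xi\in\mathbb R$, with one strictly positive $\psi$. Lévy's continuity theorem shows that $\sqrt n$ times the law of $(S_n-a_n,Z_n)$ converges vaguely to $g_t(y)\,dw\otimes\gamma(dz)$, for a probability measure $\gamma$. The bound (5.5) controls large values of $Y_n$ and $Z_n$. Hence
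$$\sqrt n\,E_{t_n}[e^{-Y_n};Y_n>x(t_n)]\to g_t(y)e^{-x(t)}.$$
Now (5.3) follows from (5.6), Lemma 5.3(i) with $k_n=\sqrt n$, and $\int g_t(y)\,dy=1$. □

**PROOF OF THEOREM 3.1.** Let $t$ range over a compact set $T_0$. By Lemma 5.1(ii), $\theta\in C_n^r$ implies $\ell_n(t)-\ell_n(\theta)\le Cn$. Under $\mathbb P_t$, this has probability at most $e^{Cn/2}\rho(t,\theta)^n$. By Lemma 5.1(i) and (A.4), each large enough compact set $D$ satisfies
$$\sup_{t\in T_0}E_t[\mu(C_n^r\setminus D)]=O(e^{-n}).\tag{5.7}$$
Take $D$ so that (5.7) holds for $r$ and for $0$, and so that its interior contains $\{\theta:K(t,\theta)\le2\alpha\}$ for all $t\in T_0$. Since $\mu(D)<\infty$, we may restrict the expectations to $\Omega_n(t)$.

Let $t_n\to t$, and take any sequence of samples in $\Omega_n(t_n)$. By (3.1), within $D$ the region $C_n^r$ is given by
$$\Lambda_n(\theta)-a_n\le\ln B(\theta)+r^*(t,\theta)+o(1),$$
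uniformly in $\theta$. Lemma 5.3(i), with $z_n=\alpha+n^{-1}(\Lambda_n-a_n)$ and $k_n=n$, yields
$$n\big(\mu(C_n^r\cap D)-\mu(D\cap\{\Lambda_n\le a_n\})\big)\to\int(\ln B+r^*)\,d\sigma_t.\tag{5.8}$$
The sequences were arbitrary, so the convergence is uniform in $t$ and on $\Omega_n(t)$. Subtracting the case $r=0$ proves (3.3).

For (3.2), apply Lemma 5.3(ii) with $z=K(t,\cdot)$ and
$$\zeta=\zeta_n+n^{-1}\Lambda_n(t)-\tfrac{d-2}2n^{-1}\ln n.$$
We have $E_t[\zeta_n]=0$ and $E_t[\Lambda_n(t)^2;\Omega_n(t)]=O(1)$. Also $E_t[\|\zeta_n\|^2_{C^1(D)}]=O(n^{-1})$. This is the maximal inequality for classes that are Lipschitz in a bounded Euclidean parameter, with square integrable envelope and Lipschitz constant (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5). Taking expectations and using (5.8) gives (3.2). □

**PROOF OF THEOREM 3.2.** (i) We combine the Neyman–Pearson argument of Pratt (1961) with Fatou's lemma, in the spirit of Bahadur (1964).

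Let $T_0$ be the support of $u$, and take $D$ as in the preceding proof. Let $w$ be positive and continuous on $D$. Define
$$N_n(t)=e^{n\alpha}E_t\Big[R_n\int_{D\setminus C_n}wBe^{-\Lambda_n}\,d\mu\Big]\ge0.$$
By (5.1) and (1.1), $\int_DN_n\,dt\le\int_DwB\,d\mu$. By Fatou's lemma,
$$\int_D\liminf_{n\to\infty}N_n(t)\,dt\le\int_DwB\,d\mu.\tag{5.9}$$

Fix $t$ with $u(t)>0$, and put $y_n(\theta)=\Lambda_n(\theta)-a_n-\ln B(\theta)$. On $\Omega_n(t)$,
$$e^{n\alpha}R_nBe^{-\Lambda_n}=(1+o(1))\,nJ(t)e^{-y_n}.$$
By (3.1) and Lemma 5.3(i), the volumes of $C_n^0\cap D$ and $D\cap\{y_n\le0\}$ differ by $o(n^{-1})$ on this event. Each $\theta\in D$ either belongs to $C_n$ or does not. Hence, using (5.7), for $0<\epsilon<1$,
$$u(t)\Delta_n(t)+\frac{N_n(t)}{J(t)}\ge E_t\Big[n\int_D\Big(\min\{u(t),(1-\epsilon)we^{-y_n}\}-u(t)1\{y_n\le0\}\Big)d\mu;\ \Omega_n(t)\Big]-o(1).$$

The right side does not involve $C_n$. Its integrand is bounded, and is nonnegative outside a bounded range of $y_n$. For $a,b>0$,
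$$\int_{-\infty}^\infty\big(\min\{a,be^{-y}\}-a1\{y\le0\}\big)\,dy=a+a\ln(b/a).$$
Apply Lemma 5.3(i) and let $\epsilon\to0$. Wherever $\liminf_nN_n(t)<\infty$, we get
$$u(t)J(t)\Delta(t)\ge u(t)J(t)\int\Big(1+\ln\frac{w(\theta)}{u(t)}\Big)\sigma_t(d\theta)-\liminf_{n\to\infty}N_n(t).$$
By (5.9), the right side is integrable. Taking $u$ to be an indicator shows that $\Delta^-$ is locally integrable. In general, integration gives
$$\int u\Delta J\,dt\ge\int u\Big(1+\ln\frac wu\Big)dM-\int_DwB\,d\mu.$$

Let $w$ tend to $\bar u+\epsilon$ almost everywhere, boundedly and with $w\ge\epsilon$. By (2.1), $\int_D\bar uB\,d\mu=\int u\,dM$. So the limit of the right side is at least $-\mathcal E(u)-\epsilon\int_DB\,d\mu$. This proves (3.4).

(ii) Let $\mathcal B$ be the set of locally integrable functions that majorize some $b^r$ almost everywhere. It is convex, because $r\mapsto r^*$ is convex.

Suppose that $b$ is not in the closure of $\mathcal B$ in $L^1_{\rm loc}$. By the Hahn–Banach theorem, there is a bounded, compactly supported function $u$ with
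$$\int ubJ\,dt<\inf_{b'\in\mathcal B}\int ub'J\,dt.$$
Since $\mathcal B$ is closed under the addition of nonnegative functions, we may take $u\ge0$.

Choose uniformly bounded continuous functions $u_k\ge0$ tending to $u$ almost everywhere, and let $r=-\ln(u_k(t)+\epsilon)$. Then
$$\int ub^rJ\,dt=\int u\ln\frac{\bar u_k+\epsilon}{u_k+\epsilon}\,dM.$$
This tends to $-\mathcal E(u)$ as $k\to\infty$ and then $\epsilon\to0$, which contradicts the hypothesis on $b$.

So $b$ is in the closure of $\mathcal B$. Passing to a subsequence that converges almost everywhere, we find $r_k$ with $\limsup_kb^{r_k}\le b$ almost everywhere. Now use (3.5). □

**PROOF OF THEOREM 4.1.** Write $\Pi=\Pi_r$. This kernel maps bounded continuous functions to bounded continuous functions.

Suppose that $r$ is Bayes. Then $e^{-r^*}=\pi(t)/\bar\pi(\theta)$ holds $M$-almost everywhere, with $\bar\pi$ defined like $\bar u$. So the measure $M^\pi=\pi(t)M$ has conditional laws $\sigma_t/A(t)$ and $\tau_\theta^r$. Consequently $\Pi$ is reversible with respect to $\nu(dt)=\pi(t)J(t)A(t)\,dt$.

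(i) Let $u\ge1$ be bounded and continuous, and let $r'(t,\theta)=r(t,\theta)-\ln u(t)$. By Jensen's inequality,
$$b^{r'}(t)-b^r(t)=\int\ln\frac{\int u\,d\tau_\theta^r}{u(t)}\,\sigma_t(d\theta)\le A(t)\frac{\Pi u(t)-u(t)}{u(t)}.$$
Let $\beta>0$ be bounded, continuous and $\nu$-integrable, and let $G=\sum_{j\ge0}\Pi^j$. For $0<\lambda<1$, take $u=1+\sum_{j\ge0}\lambda^j\Pi^j\beta$. Then
$$\Pi u-u=\lambda^{-1}\big((1-\lambda)(u-1)-\beta\big).$$
Letting $\lambda\uparrow1$ and using (3.5), we obtain a procedure with
$$\Delta\le b^r-\frac{A\beta}{1+G\beta}\quad\text{everywhere.}\tag{5.10}$$

If the chain is not recurrent, there are $\delta>0$ and a set $F$ of positive measure such that, from each point of $F$, the probability of never returning to $F$ is at least $\delta$. Then $G1_F\le\delta^{-1}$. By reversibility,
$$\int_FG\beta\,d\nu=\int\beta\,G1_F\,d\nu<\infty.$$
So $G\beta<\infty$ almost everywhere on $F$, and (i) follows.

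(ii) For $u\in\mathcal U$, let
$$\mathcal E_\pi(u)=\int u(t)\ln\frac{u(t)}{\int u\,d\tau^r_\theta}\,dM^\pi=\mathcal E(\pi u)+\int\pi u\,b^rJ\,dt.$$
If $\Delta\le b^r$ almost everywhere, then (3.4), applied to $\pi u$, gives
$$0\le\int\pi u\,(b^r-\Delta)J\,dt\le\mathcal E_\pi(u).$$
As in the method of Blyth (1951), it therefore suffices to find, for each compact $T_0$, functions $u\in\mathcal U$ that equal one on $T_0$ and have arbitrarily small $\mathcal E_\pi(u)$.

For $h\in\mathcal U$, let $a(\theta)$ and $\omega_h(\theta)$ be the supremum and the oscillation of $h$ on $\{t:K(t,\theta)=\alpha\}$. Since $x^2\ln x^2-x^2+1\le2(1-x)^2$ on $[0,1]$,
$$\mathcal E_\pi(h^2)\le\int\Big(h^2\ln\frac{h^2}{a^2}-h^2+a^2\Big)dM^\pi\le2\int\omega_h(\theta)^2\,dM^\pi.\tag{5.11}$$
The first inequality holds because the conditional integral given $\theta$, regarded as a function of $a^2$, is minimized at $\int h^2d\tau_\theta^r$.

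Since $r$ is bounded, (D.1) remains true for $\tau_\theta^r\Pi^l$, with a smaller $c$. In particular, $\Gamma(t,\cdot)$ is carried by the points joined to $t$ by $l+1$ steps of the chain. By Lemma 5.1, there is a compact set $T$ with $\Gamma(t,T)=1$ for $t\in T_0$, and $\Gamma$ maps $\mathcal U$ into $\mathcal U$.

For compact $T'\supset T$, let $g(t)$ be the probability that the chain started at $t$ hits $T$ before leaving $T'$, counting time zero. Put $\tilde g(\theta)=\int g\,d\tau_\theta^r$. We have $g=1$ on $T$, $g=\Pi g$ on $T'\setminus T$, and $g=0$ outside $T'$. Therefore
$$\mathcal D:=\int(g(t)-\tilde g(\theta))^2\,dM^\pi=\int g(g-\Pi g)\,d\nu=\int_T(1-\Pi g)\,d\nu.$$
By recurrence, $\mathcal D\to0$ as $T'\uparrow\Theta$.

Let $h=\Gamma g$. Then $h\in\mathcal U$ and $h=1$ on $T_0$. For $(t,\theta)\in\Sigma$, Jensen's inequality and (D.1) give
$$(h(t)-\tilde g(\theta))^2\le c^{-1}\int(g(s)-\tilde g(\theta))^2\,(\tau_\theta^r\Pi^l)(ds).$$
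So $\omega_h(\theta)^2$ is at most four times the right side.

Consider the stationary alternating path $\theta_0,t_0,\theta_1,\dots,\theta_l,t_l$, in which each adjacent pair has the $\sigma$-finite law $M^\pi$. The difference $g(t_l)-\tilde g(\theta_0)$ is a sum of $2l+1$ increments, each with $L^2$ norm $\mathcal D^{1/2}$. By (5.11) and Minkowski's inequality,
$$\mathcal E_\pi(h^2)\le8c^{-1}(2l+1)^2\mathcal D\to0.$$

(iii) Let $T_0\subset\Theta$ be a closed ball. By admissibility and Theorem 3.2(ii), for each $k$ the function $b^r-k^{-1}1_{T_0}$ violates the entropy inequality. So there are $u_k\in\mathcal U$ with
$$\int u_k\ln\frac{u_k(t)}{\bar u_k(\theta)e^{-r^*(t,\theta)}}\,dM<k^{-1}\int_{T_0}u_kJ\,dt.$$
The numerator and the denominator have the same $M$-integral. The left side therefore dominates their squared Hellinger distance, and in particular it is nonnegative. Normalize $\int_{T_0}u_kJ\,dt=1$, and let $h_k=u_k^{1/2}$. Then
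$$h_k(t)-e^{-r^*(t,\theta)/2}\,\bar u_k(\theta)^{1/2}\to0\quad\text{in }L^2(M).\tag{5.12}$$

Given a compact set $T\supset T_0$, take $l$ from (D.2). Apply (5.12) along the stationary path $t_0,\theta_1,t_1,\dots,t_l$ of the chain $\Pi_0$. This gives $h_k(t_l)-Wh_k(t_0)\to0$ in $L^2$, where $W$ is a product of $2l$ factors $e^{\pm r^*/2}$. Conditioning on the endpoints and using (D.2), we get
$$\int_T\int_T\big(h_k(t')-\bar W(t,t')h_k(t)\big)^2\,dt\,dt'\to0,$$
where $\bar W$ does not depend on $k$ and lies between two positive constants. Hence, in $L^2(T)$,
$$h_k(t')=|T_0|^{-1}\int_{T_0}\bar W(t,t')h_k(t)\,dt+o(1).\tag{5.13}$$

Pass to a subsequence along which $h_k$ converges weakly in $L^2(T_0)$. The integral operator in (5.13) is compact, so $h_k$ converges strongly in each $L^2(T)$. The limit $h$ satisfies $\int_{T_0}h^2J\,dt=1$. By (5.13), it has a version that is positive and locally bounded. By (5.12), $e^{r^*/2}h(t)$ agrees $M$-almost everywhere with a function of $\theta$. So $r$ is Bayes, with $\pi=h^2$.

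(iv) Take $h=\min\{1,\ln^+(R^2/\kappa)/\ln R\}$. For large $R$, $h=1$ on any given compact set. We have $\omega_h(\theta)=0$ unless $R-C\le\kappa(\theta)\le R^2+C$, and in that range $\omega_h(\theta)\le C/(\kappa(\theta)\ln R)$. Summing over dyadic ranges of $\kappa$ in (5.11) gives $\mathcal E_\pi(h^2)=O(1/\ln R)$. We conclude as in (ii). □

**PROOF OF COROLLARY 4.1.** The density $f$ is continuous and bounded, and $e^{\Lambda_n(0)}\le\prod_j(\sup f/f(X_j))$. This gives (A.2). For $t\ne\theta$, the function $\ell(\cdot,t)-\ell(\cdot,\theta)$ is continuous and nonconstant on $\mathbb R^d$, so it is nonlattice. Together with (ii), this gives (A.3). Since $f^{1/2}\in L^{2(1-s)}$, Young's convolution inequality gives (A.4).

The chain $\Pi_0$ is a random walk with steps $Y-Y'$, where $Y$ and $Y'$ are independent with law $\tau_0^0$. If $d=1$, this law has finite support, and (D.1) holds with $l=0$ and $\Gamma(t,\cdot)=\delta_t$.

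If $d\ge2$, the compact hypersurface $\{K(\cdot,0)=\alpha\}$ has two points with different tangent planes, and $(y,y')\mapsto y-y'$ is a submersion at that pair. So the law of $Y-Y'$ dominates a multiple of Lebesgue measure on some ball, and by symmetry also on the reflected ball. A high convolution power then dominates a multiple of Lebesgue measure on any given ball. This gives (D.2). It also gives (D.1), with $\Gamma(t,\cdot)$ uniform on the unit ball centered at $t$.

For $d\le2$, apply Theorem 4.1(iv) with $\kappa(t)=|t|$. For $d\ge3$, the walk is genuinely $d$-dimensional and hence transient. The expected number of visits to a unit cube is then bounded, uniformly in the cube and in the starting point. So $G\beta$ is bounded for $\beta(t)=e^{-|t|}$, and (5.10) gives $\Delta<0$ everywhere. □
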